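\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{clm}[thm]{Claim}

\newcommand\cA{{\mathcal A}}
\newcommand\cB{{\mathcal B}}
\newcommand\cF{{\mathcal F}}
\newcommand\cL{{\mathcal L}}
\newcommand\E{{\mathbb E}}

\title{Group testing with smart elements: shared knowledge and lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In group testing with smart elements, one of $n$ elements is defective, and every element sees the answers to the queries that contain it. Gerbner and Vizer proved that the least number of non-adaptive queries that lets every element identify the defective is $(1+o(1))\log_{3/2}n$.

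We show that this remains true under a much weaker requirement. If we only ask that any $j$ elements \emph{together} can identify the defective, where $1\le j\le n^{1/10}$, then the least number of queries is
$$\log_{3/2}n+O(\log\log n).$$
For $j\ge n^{0.459}$ the leading constant is strictly smaller.

For the original problem we raise the best known lower bound from $\log_{3/2}n$ to $\log_{3/2}n+1.2$ for large $n$, by proving that a cancellative family on $m$ points has at most $(\sqrt{3/8}+o(1))(3/2)^m$ members. The same proof determines the least number of queries, up to an $o(1)$ term and rounding, when every element has to narrow the defective down to $\ell$ candidates, provided that $\ell/\log n\to\infty$ and $\ell\le n^{1/3}$.
\end{abstract}

\section{Introduction}

\subsection{The classical model and smart elements}

One element of $[n]=\{1,\dots,n\}$ is \textit{defective}. A \textit{query} is a set $F\subseteq[n]$, and its answer tells whether the defective is in $F$. Throughout this paper all queries are chosen in advance, that is, the search is \textit{non-adaptive}. The answers to a family $\cF\subseteq 2^{[n]}$ determine the defective exactly when $\cF$ is \textbf{separating}, meaning that for any two elements some query contains just one of them. The smallest separating family has $\lceil\log_2 n\rceil$ members.

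Motivated by the work of Tapolcai et al.~\cite{TRHGHS} on locating failures in networks, Gerbner and Vizer \cite{GV} studied \textbf{smart} elements. Such an element is told the answers to the queries containing it, and no other answers. Let $f(n)$ be the least number of queries after which every element can name the defective, whichever element that is. This is Model 2 of \cite{GV}, and the main theorem of that paper is
\begin{equation}\label{eq:GV}
\lim_{n\to\infty}\frac{f(n)}{\log_2 n}=\log_{3/2}2\approx1.70951 .
\end{equation}

The proof of \eqref{eq:GV} translates the problem to cancellative families, and applies the upper bound of Frankl and F\"uredi \cite{FF} and the construction of Tolhuizen \cite{T}. In their sharpest known forms (see \cite{F} and the recent papers \cite{FH,C}) these results give
\begin{equation}\label{eq:known}
\log_{3/2}n\le f(n)\le\log_{3/2}n+\tfrac12\log_{3/2}\log_2 n+O(1).
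\end{equation}
As far as we know, these are the best bounds so far.

\subsection{Two weaker requirements}

We strengthen \eqref{eq:GV} and the lower bound in \eqref{eq:known} by considering two models that ask less from the elements.

\medskip

$\bullet$ \textbf{Sharing the answers.} Let $f_j(n)$ be the least number of queries such that any $j$ elements can name the defective after pooling what they know. Thus $f_1=f$, and $f_j(n)$ is non-increasing in $j$. This is the case $i=0$ of Model 4 in \cite{GV}, where the number of queries is not studied.

One might expect that already two elements together need noticeably fewer queries than one. We prove that \eqref{eq:GV} holds with the same constant for all $j\le n^{1/10}$, and that in this range $f_j(n)\ge\log_{3/2}n-O(1)$ (Corollary \ref{cor:groups}). The polynomial range has the right form, since the constant drops for $j\ge n^{0.459}$ (Theorem \ref{thm:large}).

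\medskip

$\bullet$ \textbf{Naming a few candidates.} Let $g_\ell(n)$ be the least size of a separating family after which every element can name at most $\ell$ candidates that include the defective. Thus $g_1=f$. We prove (Corollary \ref{cor:lists}) that for every $\ell$
$$g_\ell(n)\ge\log_{3/2}(n/\ell)+\tfrac12\log_{3/2}(8/3)-o(1),$$
and that this is attained, apart from rounding, if $\ell/\log n\to\infty$ and $\ell\le n^{1/3}$. For $\ell=1$ it improves the lower bound in \eqref{eq:known} by $1.2$ for large $n$. The $\log\log n$ gap in \eqref{eq:known} remains open.

\medskip

\textbf{Structure of the paper.} Section 2 collects the notions and tools from finite set theory. Section 3 translates both models to that language. Section 4 deals with shared answers and Section 5 with lists of candidates. Section 6 lists open problems.

\section{Finite set theory background}

We write $A(x)$ for the indicator of $x\in A$, and $H$ for the binary entropy function.

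\begin{defn} Let $\cA\subseteq 2^{[m]}$.

\medskip

$\bullet_1$ Let $\tau(\cA)$ be the maximum, over distinct $B,C\in\cA$, of the number of members $A\in\cA$ with $B\triangle C\subseteq A$. (If $|\cA|\le1$, then $\tau(\cA)=0$.)

\medskip

$\bullet_2$ The family $\cA$ is \textbf{cancellative} if $\tau(\cA)=0$. Equivalently, $A\cup B=A\cup C$ implies $B=C$ for all $A,B,C\in\cA$.

\medskip

$\bullet_3$ The family $\cA$ is \textbf{$\ell$-list cancellative} if for every $A\in\cA$ and $S\subseteq[m]$ at most $\ell$ members $B\in\cA$ satisfy $B\setminus A=S$. The largest size of such a family is $c_\ell(m)$.
\end{defn}

So $c_1(m)$ is the largest size of a cancellative family. The condition $\tau(\cA)<j$ says that $B\triangle C$ is not in the \textit{intersection} of $j$ members. It should not be confused with the $t$-cancellative property of \cite{F}, which concerns unions and becomes stronger as $t$ grows.

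\subsubsection*{Known results}

\noindent$\bullet$ We use the following theorem for the upper bound on $f_j(n)$. A short proof is reproduced in \cite[Section 3]{FH}.

\begin{thm}[Tolhuizen \cite{T}]\label{thm:T}
There is a constant $\gamma>0$ such that $c_1(m)\ge\gamma\,(3/2)^m/\sqrt m$ for every $m\ge1$.
\end{thm}

\noindent$\bullet$ Frankl and F\"uredi \cite{FF} proved $c_1(m)\le m(3/2)^m$ for $m\ge14$, and taking products removes the factor $m$ (see \cite{F,FH}). For $k$-uniform families with $2k\le m$ their argument gives the bound $2^k\binom mk/\binom{2k}k$, which is $(\sqrt3/2+o(1))(3/2)^m$ at $k=\lfloor m/3\rfloor$. Fang and Huang \cite{FH} extended the bound $(3/2)^m$ to cancellative pairs of families, and Chang \cite{C} gave a Fourier-analytic proof of their theorem.

\subsubsection*{A weight on pairs of sets}

The proofs in \cite{FH,C} start from the weight $3^{-|A\cup B|}$, and we use a rescaled version of it. For $A,B\subseteq[m]$ and $\cA\subseteq2^{[m]}$ put
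$$K(A,B)=(3/4)^m\,2^{|A|+|B|}\,3^{-|A\cup B|},\qquad \Sigma(\cA)=\sum_{A,B\in\cA}K(A,B).$$
The function $K$ is symmetric, and
\begin{equation}\label{eq:K}
K(A,B)=2^{|B|-|A|}\,(3/4)^{m-|A|}\,3^{-|B\setminus A|},\qquad
\sum_{S\subseteq[m]\setminus A}(3/4)^{m-|A|}\,3^{-|S|}=1 .
\end{equation}

\begin{lemma}\label{lem:energy}
Let $a,b>0$ and $h(a,b)=2a^2-2ab+\frac32b^2$. Every $\cA\subseteq2^{[m]}$ satisfies
$$\Big(\sum_{A\in\cA}a^{m-|A|}\,b^{|A|}\Big)^2\le h(a,b)^m\,\Sigma(\cA).$$
In particular $|\cA|^2\le(3/2)^m\,\Sigma(\cA)$.
\end{lemma}

\begin{proof}
As a matrix, $K$ is the $m$th tensor power of the positive definite matrix $M$, where
$$M=\begin{pmatrix}3/4&1/2\\1/2&1\end{pmatrix},\qquad M^{-1}=\begin{pmatrix}2&-1\\-1&3/2\end{pmatrix}.$$
Let $u$ be the indicator vector of $\cA$ and let $v=(a,b)^{\otimes m}$. The Cauchy--Schwarz inequality gives $\langle u,v\rangle^2\le\langle u,Ku\rangle\langle v,K^{-1}v\rangle=\Sigma(\cA)\,h(a,b)^m$. For the last statement take $a=b=1$.
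\end{proof}

\section{General description of the models}

As in \cite{GV}, we assume that the query family $\cF=\{F_1,\dots,F_m\}$ is separating, and we pass to the complement of its dual. For $y\in[n]$ let
$$A_y=\{x\in[m]:y\notin F_x\},\qquad \cA=\{A_y:y\in[n]\}.$$
These $n$ sets are distinct. Conversely, any $n$ distinct subsets of $[m]$ define a separating family of at most $m$ queries.

The element $y$ sees the answers indexed by $[m]\setminus A_y$. If $z$ is defective, then the negative answers are indexed by $A_z$, so the knowledge of $y$ is the set $A_z\setminus A_y$. Hence $y$ fails to tell $z$ from $z'$ exactly when $A_z\triangle A_{z'}\subseteq A_y$. A group of elements fails exactly when each of its members fails. Since the properties below are inherited by subfamilies, we obtain the following.

\begin{fact}\label{fact} \

$\bullet_1$ For $1\le j\le n$, the number $f_j(n)$ is the least $m$ for which there is $\cA\subseteq2^{[m]}$ with $|\cA|\ge n$ and $\tau(\cA)<j$.

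$\bullet_2$ The number $g_\ell(n)$ is the least $m$ with $c_\ell(m)\ge n$.
\end{fact}

\section{Sharing the answers}

\textbf{Property:} any $j$ elements together know the defective.

\medskip

The key result is a supersaturation theorem. A family that is a large constant times bigger than $(3/2)^m$ is very far from cancellative: a single symmetric difference lies in exponentially many of its members.

\begin{thm}\label{thm:super}
There is an absolute constant $C_0$ such that every $\cA\subseteq2^{[m]}$ satisfies
$$|\cA|\le C_0\max\big\{(3/2)^m,\ \tau(\cA)\cdot1.44^m\big\}.$$
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:super}]
Let $\cA$ be non-empty. For each $k$, delete all $k$-element members if there are fewer than $|\cA|/(2m+2)$ of them. The remaining family $\cB$ has $|\cB|\ge|\cA|/2$. Let $n_k$ be the number of its $k$-element members, and write $\Sigma=\Sigma(\cB)$ and $\tau=\tau(\cA)$.

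For $A\in\cB$, $S\subseteq[m]\setminus A$ and $l\le|A|$ consider the \textit{list}
$$\cL(A,S,l)=\{B\in\cB: B\setminus A=S,\ |B|=l\}.$$
We call it \textit{long} if it has more than $250$ members. Throughout the proof we write $k=|A|$, $s=|S|$ and $d=k-l$. By \eqref{eq:K}, for every $B$ in the list $K(A,B)$ equals
$$\kappa(A,S,l)=2^{-d}(3/4)^{m-k}3^{-s}.$$
Let $T_{k,l}$ be the sum of $\kappa(A,S,l)\,|\cL(A,S,l)|$ over the long lists with the given $k$ and $l$. By \eqref{eq:K}, for a fixed $A$ the corresponding sum over all the lists that are not long is at most $250\sum_{d\ge0}2^{-d}=500$. As $K$ is symmetric,
\begin{equation}\label{eq:split}
\Sigma\le1000\,|\cB|+2\sum_{l\le k}T_{k,l}.
\end{equation}

The members of a long list are closer to each other than to $A$. We quantify this with the double counting behind Plotkin's bound \cite{P}.

\begin{clm}\label{clm:plotkin}
If $\cL=\cL(A,S,l)$ is long, then
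$$\sum_{B,C\in\cL,\ B\ne C}K(B,C)\ge\tfrac12\,\lambda(A,S,l)\,|\cL|^2,\quad\text{where}\quad
\lambda(A,S,l)=(3/4)^{m-l}\,3^{-(s+d)/2-0.064k}.$$
\end{clm}

\begin{proof}[Proof of Claim \ref{clm:plotkin}]
Put $L=|\cL|$ and $u=s+d$, and note that $k\ge1$. Every member of $\cL$ misses exactly $u$ points of $A$. If $x\in A$ is missed by $L_x$ members, then $\sum_{x\in A}L_x=Lu$. The members of $\cL$ agree outside $A$, so
$$\sum_{B,C\in\cL}|C\setminus B|=\sum_{x\in A}L_x(L-L_x)\le L^2\Big(u-\frac{u^2}k\Big).$$
We have $u-u^2/k\le k/4$ and $u-u^2/k\le u/2+k/16$. Therefore the average of $|C\setminus B|$ over the $L(L-1)$ ordered pairs of distinct members is at most
$$\Big(1+\frac1{L-1}\Big)\Big(u-\frac{u^2}k\Big)\le\frac u2+\frac k{16}+\frac k{1000}\le\frac u2+0.064k.$$
By \eqref{eq:K} we have $K(B,C)=(3/4)^{m-l}3^{-|C\setminus B|}$. The claim follows from the convexity of $t\mapsto3^{-t}$ and from $L(L-1)\ge L^2/2$.
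\end{proof}

Next we show that long lists carry only a small part of $\Sigma$ unless $\tau$ is large. Put $a=0.946$ and $b=1.036$. Then
\begin{equation}\label{eq:numbers}
\tfrac34\big(1+3^{-3/2}\big)<0.8944<a^2,\qquad 3^{0.064}<1.073<b^2,\qquad h:=h(a,b)=1.439664 .
\end{equation}

\begin{clm}\label{clm:long}
If $n_k>0$ and $l\le k$, then $T_{k,l}^2\le2\tau h^m\Sigma^2/n_k$.
\end{clm}

\begin{proof}[Proof of Claim \ref{clm:long}]
By the Cauchy--Schwarz inequality,
$$T_{k,l}^2\le\Big(\sum\frac{\kappa^2}{\lambda}\Big)\Big(\sum\lambda\,|\cL|^2\Big),$$
where both sums run over the pairs $(A,S)$ with $|A|=k$ for which $\cL=\cL(A,S,l)$ is long.

If two distinct sets $B,C$ are in $\cL(A,S,l)$, then $B\triangle C\subseteq A$ and $S=B\setminus A$. So a given pair $(B,C)$ occurs in at most $\tau$ of these lists. By Claim \ref{clm:plotkin} the second sum is at most $2\tau\Sigma$.

For the first sum we compute
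$$\frac{\kappa^2}\lambda=3^{-d/2}\,(3/4)^{m-k}\,3^{-3s/2}\,3^{0.064k}.$$
By \eqref{eq:numbers}, summing over all $S\subseteq[m]\setminus A$ gives at most $a^{2(m-k)}b^{2k}$. Hence the first sum is at most $n_ka^{2(m-k)}b^{2k}$. Finally, Lemma \ref{lem:energy} gives $n_k^2a^{2(m-k)}b^{2k}\le h^m\Sigma$, so the first sum is at most $h^m\Sigma/n_k$.
\end{proof}

If $\Sigma\le2000|\cB|$, then Lemma \ref{lem:energy} gives $|\cB|\le2000(3/2)^m$ and we are done. Otherwise, by \eqref{eq:split}, there are $l\le k$ with $T_{k,l}\ge\Sigma/(4(m+1)^2)$. For this $k$ we have $n_k>0$, and Claim \ref{clm:long} yields $n_k\le32(m+1)^4\tau h^m$. By the definition of $\cB$,
$$|\cA|\le(2m+2)\,n_k\le64(m+1)^5\tau h^m .$$
Since $h<1.44$, this completes the proof of Theorem \ref{thm:super}.
\end{proof}

\begin{cor}\label{cor:groups}
There is an absolute constant $C$ such that for all $n\ge2$ and $1\le j\le n^{1/10}$
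$$\log_{3/2}n-C\le f_j(n)\le\log_{3/2}n+\tfrac12\log_{3/2}\log_2n+C.$$
In particular $f_j(n)/\log_2n\to\log_{3/2}2$ uniformly in this range of $j$.
\end{cor}

\begin{rem}
The case $j=1$ contains the main theorem \eqref{eq:GV} of \cite{GV}. The corollary also shows that Tolhuizen's construction, which needs no sharing at all, is within $O(\log\log n)$ queries of the optimum even if groups of $n^{1/10}$ elements may cooperate.
\end{rem}

\begin{proof}[Proof of Corollary \ref{cor:groups}]
The upper bound follows from $f_j(n)\le f_1(n)$, Fact \ref{fact} and Theorem \ref{thm:T}. For the lower bound let $m=f_j(n)$. By Fact \ref{fact} and Theorem \ref{thm:super}, either $n\le C_0(3/2)^m$ or $n^{9/10}\le C_0\cdot1.44^m$. As $1.44^{10}<38.4<1.5^9$, the second inequality implies $n\le C_0^{10/9}(3/2)^m$.
\end{proof}

\subsection{Large groups}

The exponent $1/10$ in Corollary \ref{cor:groups} cannot be replaced by any number larger than
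$$\beta_0=\tfrac56\log_{3/2}(5/4)=0.4586\ldots$$

\begin{thm}\label{thm:large}
For every $\beta>\beta_0$ there is $\delta>0$ such that $f_j(n)\le(1-\delta)\log_{3/2}n$ whenever $n$ is large enough and $n^\beta\le j\le n$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:large}]
We follow Tolhuizen's construction \cite{T}, but use fewer linear equations. Fix a small $\varepsilon>0$ and put
$$k=\lfloor m/3\rfloor,\quad d=\lfloor(\tfrac12-\varepsilon)k\rfloor,\quad r=\lceil H(\tfrac12-\varepsilon)k\rceil+2,\quad t=2^{k-2r+2}\binom{m-d}{k-d}.$$
Choose $v_0,v_1,\dots,v_m\in\mathbb F_2^r$ independently and uniformly at random. For $D\subseteq[m]$ write $v(D)=\sum_{x\in D}v_x$, and let $\cA_0$ be the family of $k$-sets $A$ with $v(A)=v_0$. Call $A\in\cA_0$ \textit{bad} if it has a non-empty subset $D$ with $v(D)=0$ such that

\smallskip

$\circ_1$ $|D|\le d$, or

$\circ_2$ $|D|>d$ and more than $t$ other members of $\cA_0$ contain $D$.

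\smallskip

Fix a $k$-set $A$ and condition on $A\in\cA_0$. This event has probability $2^{-r}$ and is independent of $(v_1,\dots,v_m)$. The set $A$ has at most $2^{H(1/2-\varepsilon)k}$ subsets of size at most $d$, so $\circ_1$ occurs with probability at most $1/4$.

For $\circ_2$, count the pairs $(D,A')$ in which $A'\ne A$ is a $k$-set, $D\subseteq A\cap A'$, $|D|>d$, and $v(D)=v(A\triangle A')=0$. The sets $D$ and $A\triangle A'$ are disjoint and non-empty, so the expected number of such pairs is at most $2^k\binom{m-d}{k-d}2^{-2r}=t/4$. By Markov's inequality $\circ_2$ occurs with probability at most $1/4$.

Hence for some choice of the vectors, the family $\cA$ of those members of $\cA_0$ that are not bad has size at least $2^{-r-1}\binom mk$. Any two distinct $B,C\in\cA$ satisfy $v(B\triangle C)=0$. If $B\triangle C$ is contained in a member of $\cA$, then this member is not bad, so at most $t$ others contain $B\triangle C$. Thus $\tau(\cA)\le t+1$.

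As $m\to\infty$ we have $|\cA|\ge2^{(R_\varepsilon-o(1))m}$ and $t=2^{(J_\varepsilon+o(1))m}$, where
$$R_\varepsilon=H(\tfrac13)-\tfrac13H(\tfrac12-\varepsilon)>\log_2\tfrac32,\qquad
\lim_{\varepsilon\to0}J_\varepsilon=\tfrac56H(\tfrac15)-\tfrac13=\tfrac56\log_2\tfrac54 .$$
So we can choose $\varepsilon$ with $0<J_\varepsilon<\beta R_\varepsilon$. For large $n$ there is then $m=(1+o(1))\log_2n/R_\varepsilon$ with $|\cA|\ge n$ and $\tau(\cA)<n^\beta$. The theorem follows from Fact \ref{fact}.
\end{proof}

\section{Naming a few candidates}

\textbf{Property:} every element can name at most $\ell$ candidates, one of which is the defective.

\begin{thm}\label{thm:list} As $m\to\infty$, the following hold.

a) Uniformly for all $\ell\ge1$,
$$c_\ell(m)\le\big(\sqrt{3/8}+o(1)\big)\,\ell\,(3/2)^m .$$

b) If $\ell/m\to\infty$ and $\ell\le(5/4)^m$, then $c_\ell(m)=\big(\sqrt{3/8}+o(1)\big)\,\ell\,(3/2)^m$.
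\end{thm}

\begin{cor}\label{cor:lists}
Let $\eta=\frac12\log_{3/2}(8/3)=1.2095\ldots$ As $n\to\infty$, we have $g_\ell(n)\ge\log_{3/2}(n/\ell)+\eta-o(1)$ uniformly in $\ell$. In particular
$$f(n)\ge\log_{3/2}n+\eta-o(1).$$
If $\ell/\log n\to\infty$ and $\ell\le n^{1/3}$, then $g_\ell(n)=\big\lceil\log_{3/2}(n/\ell)+\eta+o(1)\big\rceil$.
\end{cor}

\begin{rem}
We have $\sqrt{3/8}=0.612\ldots$ So for $\ell=1$ and large $m$, part a) improves both the bound $(3/2)^m$ for cancellative families and the constant $\sqrt3/2$ for uniform ones.
\end{rem}

\begin{proof}[Proof of Corollary \ref{cor:lists}]
Since $g_\ell(n)\ge\log_2n\to\infty$, the lower bound follows from Fact \ref{fact} and part a). For the upper bound fix $\varepsilon>0$ and let $m=\lceil\log_{3/2}(n/\ell)+\eta+\varepsilon\rceil$. Then $\ell/m\to\infty$ and $\ell\le(n/\ell)^{1/2}\le(3/2)^{m/2}\le(5/4)^m$. Part b) gives $c_\ell(m)\ge n$ for large $n$.
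\end{proof}

\subsection{Proof of Theorem \ref{thm:list}}

For part a) we use a positive semidefinite weight on pairs of members, in the spirit of Delsarte's method \cite{D}. We study the weighted distribution of a statistic $Y$, which is essentially the normalized distance of the two sets. The list condition bounds this distribution from above by one Gaussian. Positivity bounds it from below by a narrower Gaussian. The constant comes from comparing the heights of the two peaks.

Let $\cA\subseteq2^{[m]}$ be $\ell$-list cancellative. All asymptotic notation refers to $m\to\infty$ and is uniform in $\ell$, in $\cA$ and in the members of $\cA$.

First we discard the members of unusual size. Let $\cA_k$ consist of the $k$-element members. By \eqref{eq:K} we have $\Sigma(\cA_k)\le\ell|\cA_k|$. Apply Lemma \ref{lem:energy} to $\cA_k$ with $a=1$ and $b=e^s$. Since $h(1,e^s)=\frac32\exp(2s/3+O(s^2))$, the choice $s=\pm m^{-1/2}$ gives
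$$|\cA_k|=O\Big(\ell\,(3/2)^m\exp\big(-2|k-m/3|/\sqrt m\,\big)\Big).$$
So after deleting $o(\ell(3/2)^m)$ members we may assume that
$$\big||A|-m/3\big|\le m^{3/5}\qquad\text{for all }A\in\cA .$$
We may also assume that $\cA$ is non-empty. Put $N=|\cA|$ and $U=N\ell(3/2)^m$.

For $p$ close to $1/3$ define
$$\theta_p(1)=\sqrt{\frac{1-2p}{2p}},\qquad\theta_p(0)=-\frac p{1-p}\,\theta_p(1).$$
For $A,B\in\cA$ and $x\in[m]$ let $p_A=|A|/m$, and put
$$t_x=\theta_{p_A}(A(x))\,\theta_{p_B}(B(x)),\qquad r_x=\frac{t_x}{1+t_x},$$
$$P_z(A,B)=\prod_{x\in[m]}(1+zt_x),\qquad P=P_1,\qquad Y(A,B)=\frac1{\sqrt m}\sum_{x\in[m]}r_x .$$
We call the pair $(A,B)$ \textit{typical} if $\big||A\cap B|-m/6\big|\le m^{9/10}$. All these notions are symmetric in $A$ and $B$. The following table is correct up to $o(1)$ terms.
$$\begin{array}{l|cccc}
(A(x),B(x))&(1,1)&(1,0)&(0,1)&(0,0)\\ \hline
t_x&1/2&-1/4&-1/4&1/8\\
r_x&1/3&-1/3&-1/3&1/9\\
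\text{proportion of such $x$ in a typical pair}&1/6&1/6&1/6&1/2
\end{array}$$
In particular $P>0$ for large $m$. Below $Z$ is a standard normal variable, and
$$\sigma_0^2=\frac{25}{162},\qquad\sigma^2=\frac5{81}.$$

\begin{lemma}\label{lem:upper}
The sum of $P(A,B)$ over the pairs that are not typical is $o(U)$. For every fixed bounded Lipschitz function $\varphi\ge0$,
$$\sum_{A,B\in\cA}P(A,B)\,\varphi(Y(A,B))\le\big(\E\varphi(\sigma_0Z)+o(1)\big)\,U .$$
In particular the sum of $P(A,B)$ over all pairs is at most $(1+o(1))U$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
By symmetry it is enough to consider the pairs with $d:=|A|-|B|\ge0$, if we count those with $d\ge1$ twice. Note that $d\le2m^{3/5}$. Fix $A$, and put
$$k=|A|,\qquad p=p_A,\qquad q=\frac p{2(1-p)},\qquad w(S)=q^{|S|}(1-q)^{m-k-|S|}\quad(S\subseteq[m]\setminus A).$$
Under the probability measure $w$, the size $|S|$ is binomial with mean $k/2$ and variance $(1/8+o(1))m$.

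Let $\tilde t_x$, $\tilde r_x$ and $\tilde P$ be obtained from $t_x$, $r_x$ and $P$ by replacing $p_B$ with $p$. Their exact values are as follows.
$$\begin{array}{l|cccc}
(A(x),B(x))&(1,1)&(1,0)&(0,1)&(0,0)\\ \hline
1+\tilde t_x&\frac{1/2}{p}&\frac{1/2}{1-p}&\frac qp&\frac{1-q}{1-p}\\[1mm]
\tilde r_x&1-2p&-(1-2p)&-(1-2p)&\frac{p(1-2p)}{2-3p}
\end{array}$$
As $H(p)-p\le\log_2(3/2)$, we get
$$\tilde P(A,B)=\frac{2^{-k}\,w(B\setminus A)}{p^{k-d}(1-p)^{m-k+d}}\le(3/2)^m\Big(\frac p{1-p}\Big)^dw(B\setminus A).$$

To compare $P$ with $\tilde P$, let $\theta'_y$ denote the derivative of $\theta_y$ with respect to $y$. Then
$$\ln P-\ln\tilde P=\int_p^{p_B}\sum_{x\in[m]}\frac{\theta_p(A(x))\,\theta'_y(B(x))}{1+\theta_p(A(x))\,\theta_y(B(x))}\,dy .$$
The interval has length $d/m$ and the integrand is $O(m)$. For a typical pair the integrand is even $o(m)$. Indeed, write $\theta=\theta_{1/3}$, $\theta'=\theta'_{1/3}$, $\mu(1)=1/3$ and $\mu(0)=2/3$. By the first table, the proportion of points $x$ with pattern $(\alpha,\beta)$ is $\mu(\alpha)\mu(\beta)(1+\theta(\alpha)\theta(\beta))+o(1)$. So the integrand equals
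$$m\Big(\sum_\alpha\mu(\alpha)\theta(\alpha)\Big)\Big(\sum_\beta\mu(\beta)\theta'(\beta)\Big)+o(m),$$
and the first bracket is zero. Consequently
\begin{align}
P(A,B)&\le e^{O(d)}\,(3/2)^m\,w(B\setminus A)&&\text{for all pairs},\label{eq:all}\\
P(A,B)&\le(\tfrac12+o(1))^d\,(3/2)^m\,w(B\setminus A)&&\text{for typical pairs}.\label{eq:typ}
\end{align}

Now we use that every $S$ equals $B\setminus A$ for at most $\ell$ members $B$. Write $u=|B\setminus A|$, so that $|A\cap B|=k-d-u$. If the pair is not typical, then $|u-k/2|\ge m^{9/10}/2$ for large $m$. By Hoeffding's inequality the sets $S$ of such sizes have total $w$-measure at most $2\exp(-m^{4/5}/2)$. Together with \eqref{eq:all} and $d\le2m^{3/5}$, this proves the first statement.

By \eqref{eq:typ}, the typical pairs with $d>\ln m$ also have total weight $o(U)$. It remains to treat the typical pairs with $d\le\ln m$. The four patterns occur $k-d-u$, $u+d$, $u$ and $m-k-u$ times, and $r_x=\tilde r_x+O(d/m)$. Hence
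$$\sqrt m\,Y=(1-2p)\Big(k-3u+\frac{p\,(m-k-u)}{2-3p}\Big)+O(d)=-\rho\,(u-k/2)+O(d),$$
where $\rho=(1-2p)\big(3+\frac p{2-3p}\big)=\frac{10}9+o(1)$ depends only on $A$.

If $d\ge1$, then the factor $(\frac12+o(1))^d$ in \eqref{eq:typ} makes up for counting the pair twice. So the remaining pairs with the given $A$ contribute at most
$$(1+o(1))\,\ell\,(3/2)^m\sum_Sw(S)\Big(\varphi\Big(-\rho\,\frac{|S|-k/2}{\sqrt m}\Big)+o(1)\Big).$$
By the central limit theorem the last sum is $\E\varphi(\sigma_0Z)+o(1)$, because $(10/9)^2/8=\sigma_0^2$. Summing over $A$ completes the proof.
\end{proof}

The next two lemmas do not use the list condition, except through Lemma \ref{lem:upper}.

\begin{lemma}\label{lem:positive}
We have $\sum_{A,B\in\cA}P_z(A,B)=\sum_{s=0}^mW_sz^s$ with all $W_s\ge0$. For every fixed $s\ge0$,
$$W_{2s}\ge\Big(\binom{2s}s64^{-s}-o(1)\Big)N^2 .$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:positive}]
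Write $\theta^A_x=\theta_{p_A}(A(x))$. Expanding the product gives
$$W_s=\sum_{|I|=s}\Big(\sum_{A\in\cA}\prod_{x\in I}\theta^A_x\Big)^2\ge0 .$$
For every $A\in\cA$ we have $\sum_x\theta^A_x=0$ and $\sum_x(\theta^A_x)^2=(1/4+o(1))m$, and the numbers $\theta^A_x$ are bounded. Therefore $\prod_x(1+y\,\theta^A_x/\sqrt m)\to e^{-y^2/8}$, uniformly in $A$ and for $y$ in any bounded subset of $\mathbb C$. Comparing the coefficients of $y^{2s}$ we obtain
$$\sum_{|I|=2s}\prod_{x\in I}\theta^A_x=\Big(\frac{(-1/8)^s}{s!}+o(1)\Big)m^s .$$
By the Cauchy--Schwarz inequality,
$$W_{2s}\ge\binom m{2s}^{-1}\Big(\sum_{A\in\cA}\sum_{|I|=2s}\prod_{x\in I}\theta^A_x\Big)^2=\Big(\frac{(2s)!}{64^s\,s!^2}+o(1)\Big)N^2 .\qedhere$$
\end{proof}

\begin{lemma}\label{lem:fourier}
For every fixed $T>0$, uniformly for real $\xi$ with $|\xi|\le T$,
$$\sum_{A,B\in\cA}P(A,B)\,e^{i\xi Y(A,B)}=e^{-\sigma^2\xi^2/2}\sum_{s=0}^mW_s\,e^{i\xi s/\sqrt m}+o(U).$$
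\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:fourier}]
Let $z=e^{i\xi/\sqrt m}$. The numbers $r_x$ are bounded, so Taylor expansion gives
$$\frac{P_z}P=\prod_x\big(1+(z-1)r_x\big)=\exp\Big(i\xi Y+\frac{\xi^2}{2m}\sum_x(r_x^2-r_x)+O(m^{-1/2})\Big).$$
Thus $|P_z|=O(P)$ for every pair. For a typical pair the first table shows that $\frac1m\sum_xr_x=o(1)$ and $\frac1m\sum_xr_x^2=\frac12\cdot\frac19+\frac12\cdot\frac1{81}+o(1)=\sigma^2+o(1)$. Hence $Pe^{i\xi Y}-e^{-\sigma^2\xi^2/2}P_z$ is $o(P)$ for typical pairs and $O(P)$ for all pairs. Now sum over all pairs, and use Lemmas \ref{lem:upper} and \ref{lem:positive}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:list}]
a) Fix $T>0$ and consider the Fej\'er kernel
$$\varphi(y)=\frac1{2\pi}\int_{-T}^T\Big(1-\frac{|\xi|}T\Big)e^{i\xi y}\,d\xi ,$$
which is a bounded Lipschitz probability density. The function
$$\psi(y)=\E\varphi(y+\sigma Z)=\frac1{2\pi}\int_{-T}^T\Big(1-\frac{|\xi|}T\Big)e^{-\sigma^2\xi^2/2}e^{i\xi y}\,d\xi$$
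is continuous and non-negative. Integrating the identity of Lemma \ref{lem:fourier}, we get
$$\sum_{A,B\in\cA}P(A,B)\,\varphi(Y(A,B))=\sum_{s=0}^mW_s\,\psi(s/\sqrt m)+o(U).$$
Every term of the sum on the right is non-negative, and $\sum_{s\ge0}\binom{2s}s64^{-s}=4/\sqrt{15}$. Keeping an arbitrarily large fixed number of terms, we see from Lemma \ref{lem:positive} that this sum is at least $(4/\sqrt{15}-o(1))\,\psi(0)N^2$.

On the other hand $\varphi$ is a probability density, so $\E\varphi(\sigma_0Z)\le1/(\sqrt{2\pi}\,\sigma_0)$. Lemma \ref{lem:upper} now yields
$$\Big(\frac4{\sqrt{15}}-o(1)\Big)\psi(0)\,N\le\Big(\frac1{\sqrt{2\pi}\,\sigma_0}+o(1)\Big)\ell\,(3/2)^m .$$
As $T\to\infty$ we have $\psi(0)\to1/(\sqrt{2\pi}\,\sigma)$. Letting first $m$ and then $T$ tend to infinity, we conclude that
$$\limsup_{m\to\infty}\ \sup_{\ell\ge1}\frac{c_\ell(m)}{\ell\,(3/2)^m}\le\frac{\sqrt{15}}4\cdot\frac\sigma{\sigma_0}=\sqrt{\frac{15}{16}\cdot\frac25}=\sqrt{\frac38}.$$

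b) We use the standard random choice for list codes. Fix $0<\varepsilon<1$ and let $k=\lfloor m/3\rfloor$. Keep each $k$-subset of $[m]$ independently with probability $(1-\varepsilon)\ell/\binom k{\lfloor k/2\rfloor}$. This number is less than $1$ for large $m$, because $5/4<2^{1/3}$.

For any $k$-set $A$ and any $S$, the number of kept sets $B$ with $B\setminus A=S$ is binomial with mean at most $(1-\varepsilon)\ell$. By Chernoff's inequality it exceeds $\ell$ with probability at most $e^{-\varepsilon^2\ell/2}$. There are at most $4^m$ pairs $(A,S)$ and $\ell/m\to\infty$, so with probability tending to $1$ the kept family is $\ell$-list cancellative. Also with probability tending to $1$, its size is
$$(1-\varepsilon+o(1))\,\ell\,\frac{\binom mk}{\binom k{\lfloor k/2\rfloor}}
=(1-\varepsilon+o(1))\,\ell\,\frac{(3/2)^m\,2^k/\sqrt{4\pi m/9}}{2^k/\sqrt{\pi m/6}}
=(1-\varepsilon+o(1))\sqrt{\frac38}\;\ell\,(3/2)^m ,$$
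by Stirling's formula. As $\varepsilon$ was arbitrary, this and part a) prove part b).
\end{proof}

\section{Concluding remarks}

The following questions are left open.

\medskip

$\bullet$ For large $n$ the difference $f(n)-\log_{3/2}n$ lies between $1.2$ and $\frac12\log_{3/2}\log_2n+O(1)$. We do not know whether it tends to infinity, or equivalently whether $c_1(m)=o((3/2)^m)$. By Theorem \ref{thm:list} b), a bound of the form $c\,\ell\,(3/2)^m$ that is valid for every list size cannot have $c<\sqrt{3/8}$.

\medskip

$\bullet$ Consider the supremum of those $\beta$ for which $f_j(n)=(1+o(1))\log_{3/2}n$ holds whenever $j\le n^\beta$. We showed that it lies between $1/10$ and $\beta_0=0.4586\ldots$ Is it equal to $\beta_0$?

\medskip

$\bullet$ Theorem \ref{thm:list} b) needs $\ell/m\to\infty$. It would be interesting to find the smallest list size for which $c_\ell(m)$ has order $\ell\,(3/2)^m$.

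\begin{thebibliography}{99}

\bibitem{C} F. Chang, A hypercontractive proof of the sharp bound for cancellative pairs, arXiv:2609.09105 (2026).

\bibitem{D} P. Delsarte, An algebraic approach to the association schemes of coding theory, \textit{Philips Research Reports Supplements} 10 (1973).

\bibitem{FH} Y. Fang, H. Huang, On cancellative pairs of families of subsets, arXiv:2609.01483 (2026).

\bibitem{FF} P. Frankl, Z. F\"uredi, Union-free hypergraphs and probability theory, \textit{European Journal of Combinatorics} 5 (1984), 127--131.

\bibitem{F} Z. F\"uredi, 2-cancellative hypergraphs and codes, arXiv:1103.1934 (2011).

\bibitem{GV} D. Gerbner, M. Vizer, Smart elements in combinatorial group testing problems, arXiv:1703.05398 (2017).

\bibitem{P} M. Plotkin, Binary codes with specified minimum distance, \textit{IRE Transactions on Information Theory} 6 (1960), 445--450.

\bibitem{TRHGHS} J. Tapolcai, L. R\'onyai, \'E. Hosszu, L. Gyim\'othi, P.-H. Ho, S. Subramaniam, Signaling free localization of node failures in all-optical networks, \textit{IEEE Transactions on Communications} 64 (2016).

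\bibitem{T} L. M. Tolhuizen, New rate pairs in the zero-error capacity region of the binary multiplying channel without feedback, \textit{IEEE Transactions on Information Theory} 46 (2000), 1043--1046.

\end{thebibliography}

\end{document}
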